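# Estimation below the detection limit: a short proof for a single signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real signal of length $L\ge 2$ is repeated at unknown positions in a long measurement corrupted by white Gaussian noise. The copies have positive limiting density, and at least $L-1$ signal-free entries separate them. Bendory, Boumal, Leeb and Singer showed that the first three limiting autocorrelations of the measurement determine the signal, the density and the noise level, provided that the signal is generic, or has nonzero mean and end entries and occurs densely enough. We give a short, self-contained proof. One slice of the third-order autocorrelation places the signal on a known line, and a single strictly monotone equation locates it on that line. The proof covers every nonzero signal and every positive density, with the signal determined up to translation if an end entry vanishes.

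## 1 Introduction

This note concerns the recovery of a signal $x$ from a long, noisy sequence $y$ that contains many copies of it. The positions of the copies, their number and the noise level are all unknown. The problem, now called multi-target detection, serves as a simplified model of cryo-electron microscopy without particle picking [4, 5].

Strong noise hides the individual copies. Nevertheless, Bendory, Boumal, Leeb and Singer [3, Corollary 3.4] showed that, if the copies are well separated, the first three autocorrelations of $y$ determine the signal, its density and the noise level as the measurement grows. Their theorem has two cases. Either $x$ is generic, or $x$ has nonzero mean and nonzero end entries and the density exceeds a threshold. Most of the proof is spent on finding the density and the noise level, and this step is the source of the conditions on genericity, mean and density. It is natural to ask:

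*Can the signal be read off the autocorrelations without first finding the density and the noise level?*

It can, up to one scalar. Noise biases only the two end entries of the outermost slice of the third-order autocorrelation, and it biases them equally. This slice therefore gives $x$ up to a common offset of its end entries. The mean of $y$ expresses the offset in terms of the density. The second-order autocorrelation then gives an equation for the density of the form
$$\frac{A}{t}-Bt=c,\qquad A,B\ge 0,\quad A+B>0,$$
which cannot have two positive solutions.

The argument has no genericity step. For well-separated copies and $L\ge2$, it identifies every nonzero signal up to translation, together with any positive density and any noise level. If the end entries of the signal are nonzero, there is no translation ambiguity, and we obtain an explicit estimator that converges almost surely.

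Section 2 specifies the model and reviews earlier work. Section 3 proves the result, using a law of large numbers established in Appendix A. Section 4 works through an example.

## 2 Model and related literature

Fix $L\ge2$, a nonzero signal $x\in\mathbb R^L$ and a noise level $\sigma\ge0$. Vectors are indexed from zero and extended by zeros. For each $N$, the measurement is
$$y=x*s+\varepsilon\in\mathbb R^N,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{2.1}$$
where $s\in\{0,1\}^{N-L+1}$ marks the starting positions of the $M$ copies. We take $s$ to be deterministic; if it is random and independent of the noise, one conditions on it. The copies are *well separated*:
$$s[i]=s[j]=1,\ i\ne j\quad\Longrightarrow\quad |i-j|\ge 2L-1.\tag{2.2}$$
We let $N\to\infty$ with $M/N\to\beta>0$, and call $\beta$ the *density*. The papers [3, 4, 5] also use the parameter $\gamma=L\beta$.

Condition (2.2) leaves at least $L-1$ signal-free entries between copies. The display in [3] has $L-1$ in place of $2L-1$, but the density bound and the experiments there use (2.2), as do the later versions [4, 5]. The displayed condition would not suffice: if a copy starts every $L-1$ entries, then away from the ends of $y$, the entries $x[0]$ and $x[L-1]$ appear only through their sum.

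The theorem of [3] states that the limiting autocorrelations of orders one to three determine $x$, $\beta$ and $\sigma$ in either of two cases:

- $x$ is generic;
- $x[0]x[L-1]\neq0$, the mean of $x$ is nonzero, and $\beta\ge \frac1{4(L-1)}$.

Its proof forms two weighted sums of third-order autocorrelations and eliminates $\sigma$ to obtain two quadratic equations for $\beta$. It then compares their coefficients to show that, in these two cases, the equations are not proportional. Only then is $x$ recovered. The later statements [4, Corollary 5.4] and [5, Corollary 4.4] keep the two cases, with the threshold $\gamma>1/4$; the latter assumes $L\geq3$. Explicit formulas for the density and noise level are given in [5, Proposition 4.5] for a different model, with Poisson-distributed positions. Among more recent analyses, [2] assumes that the density and noise level are known, and the algorithms of [8] take the noise covariance as an input.

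We borrow two algebraic ideas. The first is that the outermost third-order slice of a finite signal is proportional to the signal. This is used in [3, Proposition 3.1], and it goes back to Giannakis's formula for identifying moving-average systems [6]. The second is that summing the second-order autocorrelation gives the squared sum of the signal, as in [3, Proposition 3.2] and [5, Proposition 4.2]. Our contribution is to use the slice *before* correcting its bias, and to observe that the remaining equation is monotone. All the facts we need are proved below.

## 3 Autocorrelation analysis

### 3.1 Aperiodic autocorrelation functions

For a finitely supported sequence $z$, write
$$a_z^1=\sum_i z[i],\qquad a_z^2[\ell]=\sum_i z[i]z[i+\ell],\qquad a_z^3[k,\ell]=\sum_i z[i]z[i+k]z[i+\ell].$$
These quantities are invariant under translation of $z$. Let $\delta[\ell]$ equal one for $\ell=0$ and zero otherwise. The following relations are those of [3, equation (3.4)], in our normalization.

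**Proposition 3.1.** *In the model of Section 2, for $0\le k,\ell\le L-1$, the quantities $a_y^1/N$, $a_y^2[\ell]/N$ and $a_y^3[k,\ell]/N$ converge almost surely to*
$$\begin{aligned}
b_1&=\beta a_x^1,\\
b_2[\ell]&=\beta a_x^2[\ell]+\sigma^2\delta[\ell],\\
b_3[k,\ell]&=\beta a_x^3[k,\ell]+\sigma^2b_1\big(\delta[k]+\delta[\ell]+\delta[k-\ell]\big),
\end{aligned}\tag{3.1}$$
*respectively.*

*Proof.* See Appendix A. □

### 3.2 Recovering the signal, the density and the noise level

Put $n=L-1\geq 1$, let $\mathbf 1\in\mathbb R^L$ be the all-ones vector, and let
$$e=(\tfrac12,0,\dots,0,\tfrac12)\in\mathbb R^L,\qquad\text{so that}\quad \mathbf 1^Te=1,\quad \|e\|^2=\tfrac12 .$$

**Proposition 3.2.** *Suppose that (3.1) holds with $\beta>0$ and $x[0]x[n]\ne0$. Define $v,w\in\mathbb R^L$ and $c\in\mathbb R$ from the limiting autocorrelations by*
$$v[k]=\frac{b_3[k,n]}{b_2[n]},\qquad w=v-(\mathbf 1^Tv)\,e,\qquad c=2\sum_{\ell=1}^{n}b_2[\ell]+2b_1\,e^Tw .$$
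*Then $\beta$ is the unique solution $t>0$ of*
$$\frac{b_1^2}{2t}-\|w\|^2\,t=c,\tag{3.2}$$
*and*
$$x=w+\frac{b_1}{\beta}\,e,\qquad \sigma^2=b_2[0]-\beta\|x\|^2.\tag{3.3}$$

*Proof.* At lag $n$, only the term $i=0$ survives in the autocorrelations of $x$. Hence
$$b_2[n]=\beta x[0]x[n]\neq 0,\qquad b_3[k,n]=b_2[n]\,x[k]+2\sigma^2b_1\,e[k].$$
Thus $v-x$ is a multiple of $e$. The linear map $z\mapsto z-(\mathbf 1^Tz)e$ annihilates $e$, so $w=x-Se$, where $S=\mathbf 1^Tx=b_1/\beta$. This is the first formula in (3.3). The second is (3.1) at lag zero.

Summing the products $x[i]x[j]$ over $i\ne j$, and then substituting $x=w+Se$, gives
$$2\sum_{\ell=1}^n b_2[\ell]=\beta\big(S^2-\|x\|^2\big)=\beta\Big(\frac{S^2}{2}-2S\,e^Tw-\|w\|^2\Big)=\frac{b_1^2}{2\beta}-2b_1\,e^Tw-\|w\|^2\beta .$$
So $\beta$ solves (3.2). Since $x\neq0$, (3.3) shows that $b_1$ and $w$ do not both vanish. The left side of (3.2) is therefore strictly decreasing on $t>0$, and the solution is unique. □

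The procedure reads only $2L+1$ autocorrelation values. Solving (3.2) makes it fully explicit:
$$\beta=\frac{b_1^2}{c+\sqrt{c^2+2b_1^2\|w\|^2}}\quad\text{if } b_1\ne0,\qquad\quad \beta=-\frac{c}{\|w\|^2}\quad\text{if } b_1=0.\tag{3.4}$$

The main result follows by trimming zeros from the ends of the signal.

**Corollary 3.3.** *In the model of Section 2, for every $L\ge2$, $x\neq0$, $\beta>0$ and $\sigma\ge0$, the limits $b_1,b_2,b_3$ determine $\beta$ and $\sigma$, and they determine $x$ up to translation. If $x[0]x[L-1]\ne0$, they determine $x$ itself.*

*Proof.* Delete the leading and trailing zeros of $x$, which leaves its autocorrelations unchanged, and let $m+1$ be the remaining length. The limits reveal $m$: it is the largest $\ell\in\{1,\dots,L-1\}$ with $b_2[\ell]\ne0$, or zero if there is no such $\ell$.

If $m\ge1$, apply Proposition 3.2 to the trimmed signal, with $m$ in place of $n$. When $x[0]x[L-1]\ne0$, we have $m=L-1$ and nothing was deleted.

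If $m=0$, the trimmed signal is a number $h\neq0$. Then $b_1=\beta h\neq0$, and (3.1) gives, in turn,
$$\sigma^2=\frac{b_3[0,1]}{b_1},\qquad h=\frac{b_2[0]-\sigma^2}{b_1},\qquad \beta=\frac{b_1}{h}.\qquad\square$$

Both cases of [3, Corollary 3.4] are included, since a generic signal has nonzero end entries. So is [3, Proposition 3.3], which identifies $\beta$ and $\sigma$ without a condition on the end entries.

The remaining qualifications are necessary. Autocorrelations cannot distinguish translates, and they carry no information on $\beta$ when $x=0$. For $L=1$, where (3.1) involves only lag zero, the triples
$$(x,\beta,\sigma^2)=\big(h,\tfrac35,\tau\big)\qquad\text{and}\qquad\big(\tfrac45h,\tfrac34,\tau+\tfrac3{25}h^2\big)$$
have the same limits for all $h\neq0$ and $\tau\ge0$. The threshold in [3] likewise presupposes $L\ge2$.

Monotonicity also shows that the procedure can be applied to finite data.

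**Corollary 3.4.** *In the model of Section 2, suppose that $x[0]x[L-1]\ne0$. Run the procedure of Proposition 3.2 with $a_y^q/N$ in place of $b_q$, for $q=1,2,3$. Almost surely, the resulting estimates are well defined for all large $N$ and converge to $x$, $\beta$ and $\sigma^2$.*

*Proof.* Work on the event of probability one on which the convergence in Proposition 3.1 holds. Let $F(t)$ be the left side of (3.2) minus $c$, and let $F_N$ be its empirical counterpart. Since $b_2[n]\ne0$, the empirical versions of $w$ and $c$ are eventually defined and converge to $w$ and $c$. Thus $F_N\to F$ pointwise.

Fix $0<\eta<\beta$. Since $F(\beta-\eta)>0>F(\beta+\eta)$, the same inequalities hold for $F_N$ when $N$ is large. A nonconstant function of this form is strictly decreasing, so $F_N$ has exactly one positive zero, and it lies within $\eta$ of $\beta$. Hence the density estimate converges to $\beta$. The other two estimates converge by (3.3). □

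## 4 A numerical example

Take $x=(1,2,3)$, $\beta=0.1$ and $\sigma=1$. The limits used by Proposition 3.2 are
$$b_1=0.6,\qquad b_2=(2.4,\ 0.8,\ 0.3),\qquad b_3[\,\cdot\,,2]=(0.9,\ 0.6,\ 1.5).$$
They give $v=(3,2,5)$, which is $x$ with both end entries raised by $2$. Then $w=(-2,2,0)$ and $c=1$, so (3.2) reads $0.18/t-8t=1$. Its positive solution is $t=0.1$. Finally, (3.3) returns $x=w+6e=(1,2,3)$ and $\sigma^2=2.4-1.4=1$.

## 5 Open questions

The argument relies on the outermost slice being a multiple of a single signal, apart from the noise bias. This can fail for mixtures of several signals, for which [3] gives numerical evidence of recovery. It can also fail for copies that violate (2.2), a setting studied in [7]. We do not know whether a comparably short argument applies in either case.

Our estimator divides by an estimate of $\beta x[0]x[L-1]$, so it is sensitive to errors when the end entries are small. We make no claim about its statistical efficiency. It would be interesting to know whether it provides a reliable starting point for the least-squares method of [3].

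## A Proof of Proposition 3.1

We split each sum into sums of independent terms, as is also done in [2, 3], and apply the classical fourth-moment proof of the strong law [1, Section 6]. All three orders are treated together.

*Expectations.* Let $u=x*s$. By (2.2), any $L$ consecutive indices meet at most one copy of $x$. Hence $a_u^q=Ma_x^q$ for $q=1,2,3$ and all lags in $\{0,\dots,L-1\}$. For $0\le i\le N-L$,
$$\begin{aligned}
\mathbb E\,y[i]&=u[i],\\
\mathbb E\,y[i]y[i+\ell]&=u[i]u[i+\ell]+\sigma^2\delta[\ell],\\
\mathbb E\,y[i]y[i+k]y[i+\ell]&=u[i]u[i+k]u[i+\ell]+\sigma^2\big(u[i+\ell]\delta[k]+u[i+k]\delta[\ell]+u[i]\delta[k-\ell]\big).
\end{aligned}$$
Sum over $i$ and divide by $N$. The entries of $u$ are bounded by $\max_j|x[j]|$, so boundary terms contribute $O(1/N)$. Since $M/N\to\beta$, the expectations of the normalized autocorrelations converge to (3.1).

*Fluctuations.* Fix the order and the lags. For $0\le i<N$, let $Z_i$ be the $i$th summand of the autocorrelation of $y$, minus its expectation. Then $\mathbb EZ_i^4\le C$ for a constant $C$ independent of $i$ and $N$. Moreover, $Z_i$ depends only on the noise at indices $i,\dots,i+L-1$. The $Z_i$ with $i$ in a fixed residue class modulo $L$ are therefore independent, and their sum $T_N$ satisfies
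$$\mathbb E\,T_N^4=\sum_i\mathbb EZ_i^4+3\sum_{i\neq j}\mathbb EZ_i^2\;\mathbb EZ_j^2\le3CN^2,$$
where $i$ and $j$ run over that class. Thus $\sum_N (T_N/N)^4$ has finite expectation, and $T_N/N\to0$ almost surely. Adding the $L$ residue classes completes the proof. □
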